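\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Th}{\widehat{\mathsf{T}}}
\newcommand{\TCL}{\mathsf{T}^{\mathsf{CL}}}
\newcommand{\mut}{\tilde{\mu}}
\newcommand{\muh}{\hat{\mu}}
\newcommand{\thetah}{\hat{\theta}}
\newcommand{\pih}{\hat{\pi}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\loctv}[1]{\mathsf{locTV}^{(#1)}}
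\newcommand{\CLpp}{\textup{\textsf{Chow-Liu++}}}
\newcommand{\LearnTree}{\textup{\textsc{LearnTree}}}
\newcommand{\FitWeights}{\textup{\textsc{FitWeights}}}

\title{Chow-Liu with Layering: A Short Proof of Optimal\\
Prediction-Centric Learning of Tree Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adser\`a, Bresler and Koehler proved that, given the pairwise correlations of a tree Ising model on $n$ nodes up to an adversarial error $\eps$, one can compute in $O(n^2)$ time a tree Ising model on the same nodes whose correlations are all correct up to $O(\eps)$. No assumption on the edge strengths is needed. We give a short, elementary proof of this theorem by means of a simpler algorithm. It rewires the Chow-Liu tree by breadth-first search where correlations have magnitude $1-O(\eps)$, and then fits the weights in one pass down the resulting tree. The proof uses no tree metric reconstruction, no latent nodes, and no reduction to ferromagnetic models.
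\end{abstract}

\section{Introduction}

Graphical models are often learned in order to predict one variable from a few observed ones. Such predictions depend only on low-order marginals, so a natural loss for the learned model is the \emph{local total variation}
\[
\loctv{k}(P,Q)=\max_{|A|=k}\mathsf{TV}(P_A,Q_A),
\]
where $P_A$ and $Q_A$ are the marginals on the variables in $A$. Bresler and Karzand \cite{BK} showed that tree Ising models can be learned under this loss from far too few samples to identify the tree. They analyzed the Chow-Liu algorithm \cite{CL}, and their bound deteriorates as the strongest edge correlation approaches one.

Boix-Adser\`a, Bresler and Koehler \cite{BBK} removed all dependence on the edge strengths, and obtained robustness to misspecification, with an algorithm called \CLpp. Their proof has several stages. It reduces to nonnegative correlations and cuts the Chow-Liu tree at its weak edges. On each piece it passes to logarithmic distances, fits a tree metric with latent (Steiner) nodes by way of ultrametrics, and then removes those nodes. Structural and composition lemmas put the pieces back together. This paper gives a more direct route to the same theorem.

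\subsection{Our Contribution}

We reprove the main result of \cite{BBK}, including its running time.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
From estimates of the correlations of a tree Ising model $P$, each accurate to within $\eps$, one can compute in $O(n^2)$ time a tree Ising model $\Ph$ on the same nodes with $\loctv{2}(\Ph,P)=O(\eps)$.
\end{theorem}

The contribution lies in the algorithm and its analysis. The only background needed is the product formula for correlations on a tree and the exchange property of maximum spanning trees.

\subsection{Techniques and Main Ideas}

In a tree model, $\mu_{uv}=\mu_{uw}\mu_{wv}$ whenever $w$ lies on the path from $u$ to $v$. We split the problem in two along this identity. First we find an \emph{unweighted} tree on which it holds up to an additive $O(\eps)$. Then we show that \emph{every} such tree can be given accurate weights. The first task involves no weights, so no errors accumulate along paths. It only asks that the learned path from $u$ to $v$ stay within distance $O(\eps/|\mu_{uv}|)$ of the true one, where the distance between nodes $x$ and $y$ is $1-|\mu_{xy}|$.

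\paragraph{Challenge 1: Nearly identical variables.}
On a long path of very strong edges, Chow-Liu may build two parallel strands that meet only once \cite[Section 4]{BBK}. Two nearby nodes are then joined by a path that travels far from both.

\paragraph{Main Idea 1: Layering.}
Call a pair \emph{strong} if its estimated correlation has magnitude at least $1-5\eps$. We rebuild the tree on each component of the graph of strong pairs, inserting nodes in reverse breadth-first order. Afterwards the path joining any strong pair stays within $O(\eps)$ of that pair.

\paragraph{Challenge 2: Misplaced edges.}
Chow-Liu may replace a true edge of strength $s$ by an edge whose endpoints are displaced by about $\eps/s$. For weak edges this is much more than $\eps$.

\paragraph{Main Idea 2: Two rounds of detours.}
One can get around a true edge of strength $s$ using one Chow-Liu edge and true edges of strength at least $1-2\eps/s$. Strengths below $4\eps$ may be ignored, and the map $s\mapsto 1-2\eps/s$ sends
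\[
4\eps\ \longmapsto\ \tfrac12\ \longmapsto\ 1-4\eps .
\]
So after two rounds of detours, only Chow-Liu edges and strong pairs are left.

\paragraph{Challenge 3: Accumulation of weight errors.}
Even on the true tree, using the estimated edge correlations as weights can lose $\eps$ per edge of a path.

\paragraph{Main Idea 3: Anchors.}
We choose the weight above each node so as to match that node's correlation with a designated ancestor, its \emph{anchor}. A node becomes a new anchor when this correlation drops below $1/2$ in magnitude. Errors then arise once per anchor, and they form a geometric series.

\subsection{Related work}

\paragraph{Learning for predictions.}
The closest work is \cite{BBK}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. Three of its ideas reappear here: comparing a true edge with a Chow-Liu edge across the same cut, damping errors geometrically along a path (both in Section~6 there), and assigning truncated edge lengths from the root down (Section~8 there). We invoke none of its lemmas. The reason a misplaced weak edge is harmless, expressed in Fact~\ref{fact:median} below, can already be seen in the three-node example of \cite{BK}.

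\paragraph{Approximating metrics by trees.}
The proof in \cite{BBK} builds on the tree metric algorithm of Agarwala et al.\ \cite{ABFPT}. We draw instead on breadth-first layering, which was developed for unweighted graphs by Brandst\"adt, Chepoi and Dragan \cite{BCD,CD}. Claim~\ref{claim:cross} and the median argument for Lemma~\ref{lem:layer} adapt Lemmas~3 and~4 of Chepoi, Dragan, Newman, Rabinovich and Vax\`es \cite{CDNRV}; Manning's bottleneck criterion \cite{Manning} is closely related. The forest that we build is the elimination forest of sparse matrix factorization \cite{Liu}, for a reverse breadth-first order. Everything we need about these objects is proved below.

\paragraph{Stability of functional equations.}
Proposition~\ref{prop:weights} says that an almost multiplicative function on a tree is close to a multiplicative one. It is a stability statement in the tradition of Hyers and Ulam \cite{Hyers}. See Fechner \cite{Fechner} for the related Sincov equation, in which multiplicativity is imposed on all triples.

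\subsection{Outline}

Section~\ref{sec:prelim} collects basic facts and Section~\ref{sec:results} states the theorem. Section~\ref{sec:alg} gives the algorithm and derives the theorem from two propositions. The first is proved in Sections~\ref{sec:layer} and~\ref{sec:detour}, and the second in Section~\ref{sec:weights}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The node set is $\V$, with $|\V|=n$. We write $\pi(u,v)$ for the path from $u$ to $v$ in the true tree $\T$, and $\pih(u,v)$ for the path in the learned tree $\Th$. Paths include their endpoints. A \emph{walk} may repeat nodes and edges, and a walk from $u$ to $v$ in a tree visits every node of the path from $u$ to $v$. In a rooted tree, each node counts as its own ancestor and descendant.

\subsection{Tree-structured Ising models}

A \emph{tree Ising model} $(\T,\theta)$ consists of a tree $\T$ on $\V$ and edge weights $\theta_e\in[-1,1]$. As in \cite{BK,BBK}, there is no external field, and the distribution is
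\[
P(x)=2^{-n}\prod_{(i,j)\in E(\T)}(1+\theta_{ij}x_ix_j),\qquad x\in\{-1,+1\}^{\V}.
\]
The \emph{strength} of an edge $e$ is $|\theta_e|$. The edge variables $X_iX_j$ are independent with means $\theta_{ij}$, so
\begin{equation}\label{eq:product}
\mu_{uv}:=\EE_P[X_uX_v]=\prod_{e\in\pi(u,v)}\theta_e .
\end{equation}
We measure distance by
\[
D(u,v)=1-|\mu_{uv}|\in[0,1],\qquad D(w,S)=\min_{z\in S}D(w,z).
\]
The \emph{median} of $u,v,w$ is the unique node common to $\pi(u,v)$, $\pi(u,w)$ and $\pi(v,w)$.

\begin{fact}\label{fact:median}
$D$ satisfies the triangle inequality, and for all $u,v,w\in\V$,
\[
|\mu_{uv}-\mu_{uw}\mu_{wv}|\le 2\,|\mu_{uv}|\,D(w,\pi(u,v)).
\]
\end{fact}

\begin{proof}
Let $m$ be the median of $u,v,w$. By \eqref{eq:product}, $\mu_{uw}\mu_{wv}=\mu_{uv}\mu_{wm}^2$. Hence $|\mu_{uv}|\ge|\mu_{uw}||\mu_{wv}|\ge 1-D(u,w)-D(w,v)$, which is the triangle inequality. For the second assertion, note that $1-\mu_{wm}^2\le 2D(w,m)$, and that $D(w,m)=D(w,\pi(u,v))$ because every path from $w$ to $\pi(u,v)$ contains $m$.
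\end{proof}

\subsection{Prediction-centric learning}

In a tree Ising model the marginal of a pair is $(1+\mu_{uv}x_ux_v)/4$. So two such models $P,\Ph$ with correlations $\mu,\muh$ satisfy
\begin{equation}\label{eq:tv}
\loctv{2}(\Ph,P)=\tfrac12\max_{u,v}|\muh_{uv}-\mu_{uv}|.
\end{equation}
The learner receives $\eps>0$ and arbitrary numbers $\mut_{uv}$ such that
\begin{equation}\label{eq:input}
|\mut_{uv}-\mu_{uv}|\le\eps\qquad\text{for all }u,v\in\V.
\end{equation}
Symmetrizing $\mut$, truncating it to $[-1,1]$ and setting its diagonal to $1$ all preserve \eqref{eq:input}. We assume throughout that this has been done.

\subsection{The Chow-Liu algorithm}

The \emph{Chow-Liu tree} $\TCL$ is any maximum spanning tree of the complete graph on $\V$ with weights $|\mut_{uv}|$. Prim's algorithm computes one in $O(n^2)$ time.

\begin{fact}\label{fact:mst}
For $x\ne y$, every edge $(a,b)$ on the path from $x$ to $y$ in $\TCL$ has $|\mut_{ab}|\ge|\mut_{xy}|$.
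\end{fact}

Indeed, otherwise exchanging $(a,b)$ for $(x,y)$ would give a heavier spanning tree.

\section{Results}\label{sec:results}

The following is Theorem~3.1 of \cite{BBK}, with our algorithm in place of \CLpp. We have not tried to optimize the constant.

\begin{theorem}\label{thm:main}
Let $P$ be the distribution of any tree Ising model $(\T,\theta)$ on $n$ nodes. There is a deterministic algorithm that, given only $\eps>0$ and estimates $\mut$ satisfying \eqref{eq:input}, runs in $O(n^2)$ time and returns a tree Ising model $(\Th,\thetah)$ on the same nodes whose distribution $\Ph$ satisfies
\[
\loctv{2}(\Ph,P)\le 1138\,\eps .
\]
\end{theorem}

The statistical guarantee follows as in \cite{BBK}. Let $Q$ be any distribution on $\{-1,+1\}^{\V}$ with $\loctv{2}(Q,P)\le\Delta$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical correlations of $O(\eps^{-2}\log(n/\delta))$ samples from $Q$ are all within $\eps+2\Delta$ of $\mu$. Running the algorithm with this accuracy parameter gives $\loctv{2}(\Ph,Q)=O(\eps+\Delta)$. Larger marginals are covered by the inequality $\loctv{k}(\Ph,P)\le k2^k\loctv{2}(\Ph,P)$, proved for tree Ising models in \cite{BK}.

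The theorem is trivial for $\eps>1/8$, so from now on we assume $\eps\le1/8$.

\section{Algorithm}\label{sec:alg}

\subsection{Overview}

The algorithm calls $\LearnTree$ and then $\FitWeights$. The second step needs just one property of the tree produced by the first.

\begin{definition}
A symmetric matrix $\mut\in[-1,1]^{\V\times\V}$ with unit diagonal is \emph{$\eta$-multiplicative} on a tree $\Th$ if
\[
|\mut_{uv}-\mut_{uw}\mut_{wv}|\le\eta\qquad\text{for all }u,v\in\V\text{ and }w\in\pih(u,v).
\]
\end{definition}

\begin{proposition}\label{prop:tree}
Under \eqref{eq:input}, $\LearnTree(\mut,\eps)$ returns in $O(n^2)$ time a tree $\Th$ on $\V$ on which $\mut$ is $91\eps$-multiplicative.
\end{proposition}

\begin{proposition}\label{prop:weights}
If $\mut$ is $\eta$-multiplicative on a tree $\Th$, then $\FitWeights(\Th,\mut)$ returns in $O(n)$ time weights $\thetah_e\in[-1,1]$ such that the correlations $\muh$ of $(\Th,\thetah)$ satisfy $|\muh_{uv}-\mut_{uv}|\le25\eta$ for all $u,v$.
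\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two propositions and \eqref{eq:input} give $|\muh_{uv}-\mu_{uv}|\le(25\cdot91+1)\eps=2276\eps$ for all $u,v$, in total time $O(n^2)$. Now apply \eqref{eq:tv}.
\end{proof}

\subsection{Learning the tree}

Algorithm~\ref{alg:tree} removes the strong pairs from the Chow-Liu tree and puts a forest $F$ in their place. The edges of $F$ need not themselves be strong pairs.

\begin{algorithm}[ht]\DontPrintSemicolon
\KwIn{$\eps>0$ and estimates $\mut$ satisfying \eqref{eq:input}}
\KwOut{An unweighted tree $\Th$ on $\V$}
$\TCL\gets$ a maximum spanning tree for the weights $|\mut|$\;
$G\gets$ the graph on $\V$ whose edges are the pairs $u\ne v$ with $|\mut_{uv}|\ge1-5\eps$\;
In each component of $G$ pick a source $r$, and for each $v$ in that component let the \emph{level} $\ell(v)$ be the number of edges on a shortest path in $G$ from $r$ to $v$\;
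$F\gets$ the rooted forest with no nodes\;
\For{$x\in\V$ in order of nonincreasing level, with ties broken arbitrarily}{
Insert $x$ into $F$ as the parent of the root of every tree that contains a $G$-neighbor of $x$\;
}
Return the graph $\Th$ with edge set $E(F)\cup\big(E(\TCL)\setminus E(G)\big)$\;
\caption{$\LearnTree(\mut,\eps)$}\label{alg:tree}
\end{algorithm}

\subsection{Learning the weights}

In Algorithm~\ref{alg:weights}, $\muh_{ap}$ denotes the product of the weights already assigned along $\pih(a,p)$, with $\muh_{aa}=1$. The division is always defined: either $p=a$, or $p$ is a non-anchor with $a(p)=a$, and in both cases $|\muh_{ap}|\ge1/2$.

\begin{algorithm}[ht]\DontPrintSemicolon
\KwIn{A tree $\Th$ and estimates $\mut$}
\KwOut{Weights $\thetah$ on the edges of $\Th$}
Root $\Th$ at any node and declare the root an anchor\;
\For{each non-root node $v$, parents before children}{
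Let $p$ be the parent of $v$, and let $a=a(v)$ be the nearest anchor strictly above $v$\;
$\thetah_{pv}\gets$ the point of $[-1,1]$ closest to $\mut_{av}/\muh_{ap}$\;
$\muh_{av}\gets\muh_{ap}\thetah_{pv}$\;
Declare $v$ an anchor if $|\muh_{av}|<1/2$\;
}
Return $\thetah$\;
\caption{$\FitWeights(\Th,\mut)$}\label{alg:weights}
\end{algorithm}

\section{Layering: handling strong pairs}\label{sec:layer}

This section proves that $F$ joins each strong pair by a path that stays near it.

\begin{lemma}\label{lem:layer}
If $(x,y)\in E(G)$, then every node $w$ on the path from $x$ to $y$ in $F$ has $D(w,\{x,y\})\le38\eps$.
\end{lemma}

By \eqref{eq:input} and the definition of $G$, distinct nodes $u,v$ satisfy
\begin{equation}\label{eq:sandwich}
D(u,v)\le4\eps\quad\Longrightarrow\quad(u,v)\in E(G)\quad\Longrightarrow\quad D(u,v)\le6\eps .
\end{equation}
We need one observation about $F$ and one about $G$.

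\begin{claim}[Structure of the forest]\label{claim:forest}
$F$ and $G$ have the same components. The descendants of any node $x$ in $F$ have level at least $\ell(x)$ and induce a connected subgraph of $G$. For each edge of $G$, one endpoint is an ancestor of the other in $F$.
\end{claim}

\begin{proof}
By induction, after each insertion the node sets of the trees of $F$ are the components of the subgraph of $G$ induced by the inserted nodes. So the descendants of $x$ form the component of $x$ at the moment it is inserted. They were inserted no later than $x$, so their levels are at least $\ell(x)$, and they include every $G$-neighbor of $x$ inserted before $x$.
\end{proof}

\begin{claim}[Walks in $G$ follow true paths]\label{claim:cross}
If $m\in\pi(u,v)$, then every walk from $u$ to $v$ in $G$ visits a node $c$ with $D(c,m)\le4\eps$. In particular, $c$ is equal or $G$-adjacent to $m$, so $|\ell(c)-\ell(m)|\le1$.
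\end{claim}

\begin{proof}
If $u=v$, take $c=m$. Otherwise, replacing each step $(a,b)$ of the walk by $\pi(a,b)$ gives a walk from $u$ to $v$ in $\T$, which must visit $m$. So $m\in\pi(a,b)$ for some step $(a,b)$. By \eqref{eq:sandwich} and $\eps\le1/8$,
\[
|\mu_{am}||\mu_{mb}|=|\mu_{ab}|\ge1-6\eps\ge(1-4\eps)^2 .
\]
Hence $c=a$ or $c=b$ works. The last assertion follows from \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
By Claim~\ref{claim:forest} we may assume that $x$ is an ancestor of $y$. Write $k=\ell(x)$. Since $w$ is a descendant of $x$ and an ancestor of $y$, we have $k\le\ell(w)\le\ell(y)\le k+1$. Let $r$ be the source of their component, and let $m$ be the median of $r,x,w$ in $\T$.

By Claim~\ref{claim:forest}, some walk in $G$ from $x$ to $w$ uses only levels at least $k$. Applying Claim~\ref{claim:cross} to it gives $\ell(m)\ge k-1$.

Now let $z\in\{x,w\}$, and apply Claim~\ref{claim:cross} to a shortest path in $G$ from $r$ to $z$. This path contains a node $c$ with $D(c,m)\le4\eps$ and $\ell(c)\ge k-2$. Its part from $c$ to $z$ has $\ell(z)-\ell(c)$ edges, which is at most $2$ for $z=x$ and at most $3$ for $z=w$. By \eqref{eq:sandwich} and the triangle inequality,
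\[
D(x,w)\le D(x,m)+D(w,m)\le(2\cdot6\eps+4\eps)+(3\cdot6\eps+4\eps)=38\eps .\qedhere
\]
\end{proof}

\section{Chow-Liu: handling the remaining edges}\label{sec:detour}

This section proves Proposition~\ref{prop:tree}. We turn the true path between two nodes into a walk in $\Th$, using the following operation.

\begin{claim}[Detour around a true edge]\label{claim:detour}
Let $(x,y)$ be an edge of $\T$ of strength at least $s>0$. There is a walk from $x$ to $y$ of the form
\[
\pi(x,a)\circ(a,b)\circ\pi(b,y),\qquad(a,b)\in E(\TCL),
\]
such that each of its nodes is within distance $2\eps/s$ of $\{x,y\}$, and each edge of the two \emph{side paths} $\pi(x,a)$ and $\pi(b,y)$ has strength at least $1-2\eps/s$.
\end{claim}

\begin{proof}
Deleting $(x,y)$ splits $\T$ into two parts. The path from $x$ to $y$ in $\TCL$ has an edge $(a,b)$ with $a$ in the part of $x$ and $b$ in the part of $y$. By \eqref{eq:product}, \eqref{eq:input} and Fact~\ref{fact:mst},
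\[
|\mu_{ax}|\,|\theta_{xy}|\,|\mu_{yb}|=|\mu_{ab}|\ge|\mut_{ab}|-\eps\ge|\mut_{xy}|-\eps\ge|\theta_{xy}|-2\eps .
\]
Thus $|\mu_{ax}|$ and $|\mu_{yb}|$ are both at least $1-2\eps/s$. By \eqref{eq:product}, the same bound holds for any two nodes of one side path, which gives both assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
\emph{The output is a tree.} By Fact~\ref{fact:mst}, the path in $\TCL$ between the endpoints of an edge of $G$ lies in $G$. So the forest $\TCL\cap G$ has the same components as $G$, and hence as $F$. Replacing it by $F$ leaves a connected graph with $n-1$ edges.

\emph{Running time.} Computing $\TCL$, $G$ and the levels takes $O(n^2)$ time. To build $F$, store with each inserted node the root of its current tree. An insertion scans the neighbors of $x$ to find the roots to attach and then updates the stored roots, which takes $O(n)$ time.

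\emph{Multiplicativity.} Let $w\in\pih(u,v)$ and put $t=|\mu_{uv}|$. We claim that
\begin{equation}\label{eq:near}
t\cdot D(w,\pi(u,v))\le44\eps .
\end{equation}
This is clear if $t<4\eps$, so assume $t\ge4\eps$. Start with the path $\pi(u,v)$, whose edges all have strength at least $t$, and modify it three times.
\begin{enumerate}
\item Replace each edge by a detour from Claim~\ref{claim:detour} with $s=t$. Each new node is within $2\eps/t$ of $\pi(u,v)$. The edges of the side paths have strength at least $1-2\eps/t\ge1/2$.
\item Replace each edge of those side paths by a detour with $s=1/2$. Each new node is within $4\eps$ of the previous walk. The edges of the new side paths have strength at least $1-4\eps$, so they belong to $G$ by \eqref{eq:sandwich}. Every step of the walk is now an edge of $\TCL$ or of $G$.
\item Replace each step that is an edge of $G$ by the path in $F$ between its endpoints. By Lemma~\ref{lem:layer}, each new node is within $38\eps$ of the previous walk.
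\end{enumerate}
The result is a walk from $u$ to $v$ in $\Th$, so it visits $w$. By the triangle inequality, $D(w,\pi(u,v))\le2\eps/t+4\eps+38\eps$. Since $t\le1$, this proves \eqref{eq:near}.

Fact~\ref{fact:median} now gives $|\mu_{uv}-\mu_{uw}\mu_{wv}|\le88\eps$. All entries of $\mu$ and $\mut$ lie in $[-1,1]$, so replacing $\mu$ by $\mut$ changes the left side by at most $3\eps$.
\end{proof}

\section{Anchors: fitting the weights}\label{sec:weights}

It remains to analyze $\FitWeights$. The true model plays no role in this section.

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The weights lie in $[-1,1]$ by construction. If $a(v)$ and $\muh_{a(v)v}$ are stored at $v$, each iteration takes constant time.

Write $e_{uv}=\muh_{uv}-\mut_{uv}$, so that $e_{vv}=0$. For $w\in\pih(u,v)$ we have $\muh_{uv}=\muh_{uw}\muh_{wv}$, and therefore $\muh_{uv}-\mut_{uw}\mut_{wv}=\muh_{uw}e_{wv}+e_{uw}\mut_{wv}$. By $\eta$-multiplicativity,
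\begin{equation}\label{eq:split}
|e_{uv}-\muh_{uw}e_{wv}|\le|e_{uw}|+\eta\qquad\text{for all }w\in\pih(u,v).
\end{equation}
We bound the error for increasingly general pairs.

\emph{Step 1: if $a=a(v)$, then $|e_{av}|\le\eta$.} Let $p$ be the parent of $v$. By the choice of $\thetah_{pv}$, the numbers $\muh_{av}$ and $\mut_{av}$ have the same sign, and $|\muh_{av}|=\min(|\muh_{ap}|,|\mut_{av}|)$. Every node $z\neq a$ of $\pih(a,v)$ has $a(z)=a$, so iterating gives
\[
|\muh_{av}|=\min_{z\in\pih(a,v)}|\mut_{az}| .
\]
Each $z\in\pih(a,v)$ satisfies $|\mut_{az}|\ge|\mut_{az}\mut_{zv}|\ge|\mut_{av}|-\eta$. Hence $|\mut_{av}|-\eta\le|\muh_{av}|\le|\mut_{av}|$.

\emph{Step 2: if $v$ is a descendant of an anchor $a$, then $|e_{av}|\le4\eta$.} We use induction on the length of $\pih(a,v)$. If $v=a$ or $a(v)=a$, we are done. Otherwise let $w$ be the first anchor after $a$ on this path. Then $a(w)=a$ and $|\muh_{aw}|<1/2$. By \eqref{eq:split}, Step~1 and the induction hypothesis,
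\[
|e_{av}|\le\tfrac12|e_{wv}|+2\eta\le4\eta .
\]

\emph{Step 3: if $v$ is a descendant of any node $w$, then $|e_{wv}|\le12\eta$.} By Step~2 we may assume that $w$ is not an anchor. Then $a=a(w)$ satisfies $|\muh_{aw}|\ge1/2$. By \eqref{eq:split} and Steps~1 and~2,
\[
\tfrac12|e_{wv}|\le|e_{av}|+2\eta\le6\eta .
\]

Finally, for arbitrary $u$ and $v$, let $w$ be their lowest common ancestor. By \eqref{eq:split} and Step~3, $|e_{uv}|\le|e_{uw}|+|e_{wv}|+\eta\le25\eta$.
\end{proof}

\section{Discussion}

The proof shows how little of the Chow-Liu tree has to change. Every edge with $|\mut_e|<1-5\eps$ can be kept, provided that the weights are refitted. Signs need no separate treatment, because Fact~\ref{fact:median} and Proposition~\ref{prop:weights} hold for signed correlations.

The bound on $|\muh-\mu|$ uses the model only through \eqref{eq:product}, so it also applies to the correlation matrix of a Gaussian tree model. We have not addressed external fields, larger alphabets, or the optimal dependence on $k$, which are among the questions raised in \cite{BBK}.

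\end{document}
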